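\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\vecY}{\mathbf{Y}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\NP}{\textsf{NP}}

\title{Private Persuasion in Opinion Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who knows the state of the world sends signals to $n$ agents, who update their preconceptions and then form opinions in the Friedkin--Johnsen (FJ) model. For public signals, Hoefer, Koglin and Tel showed that the network can be eliminated from this problem, and that the maximum expected number of opinions above a threshold is \NP-hard to approximate within $n^{1-\varepsilon}$. We study private signals. Here the network cannot be eliminated, and an opinion depends on how the signals of many agents are correlated.

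We give a polynomial-time $O(\log n)$-approximation for every additive objective whose desired opinion ranges are one-sided. It applies to every convergent network and every explicitly given prior, has no additive loss, and does not relax the thresholds. Under Gap-ETH, the optimal value cannot be approximated within $o(\log n)$, even with two states and the range $[1/2,1]$ for all agents. Both restrictions on the objective are needed. Coverage objectives admit no $n^{o(1)}$-approximation under Gap-ETH, and single-point ranges admit no $n^{1-\varepsilon}$-approximation unless $\NP=\textsf{ZPP}$. We also obtain an $O(\log n)$-approximation for the probability of a unanimous vote.
\end{abstract}

\section{Introduction}

Advertisers and political campaigns can choose a separate message for each person they address. The recipients then talk to each other, and whether one of them buys a product or supports a candidate depends on what their peers were told. A campaign must therefore decide which people should hear good news \emph{at the same time}, while keeping each message credible.

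Hoefer, Koglin and Tel~\cite{HKT} recently combined Bayesian persuasion~\cite{KG} with the opinion dynamics of Friedkin and Johnsen (FJ)~\cite{FJ}. In their model, a random state determines the preconceptions of the agents. A sender commits to a signaling scheme, the agents update their preconceptions, and the dynamics converge. The sender wants the resulting opinions to fall into given ranges, and the basic objective counts the agents whose opinion reaches a threshold.

One motivation for this model is that peer pressure creates externalities, which much of the work on persuading voters assumes away. However, the signals in~\cite{HKT} are public, and then every game is equivalent to a game without a network~\cite[Lemma~1]{HKT}. With private signals this equivalence fails. An opinion is an average of many different posterior expectations, so signals cannot simply be replaced by recommendations to buy or not to buy. There are exponentially many signal profiles, and the objective is neither submodular nor supermodular in the set of agents who hear good news. We determine, under Gap-ETH and up to a constant factor, how well the basic objective can be approximated in this setting.

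\paragraph{Contribution and Outline.}
Section~\ref{sec:model} defines the model. In Section~\ref{sec:alg} we prove our main result, an $O(\log n)$-approximation for additive objectives with one-sided ranges (Theorem~\ref{thm:main}). The ratio does not depend on the network, the number of states, the prior or the weights. For public signals, counting opinions in $[1/2,1]$ is \NP-hard to approximate within $n^{1-\varepsilon}$~\cite[Theorem~5]{HKT}. Our guarantee holds against the best private scheme, and hence also against the best public one.

The algorithm solves a linear relaxation that describes each agent's signals separately. It then correlates the signals by a rule that does not depend on the network. The signals of each agent are sorted, and the agent receives the one whose rank is the product of a common and an individual random number.

In Section~\ref{sec:hard} we show that the logarithm is necessary under Gap-ETH, already for two states and the range $[1/2,1]$ (Theorem~\ref{thm:hard}). The same reduction excludes every constant ratio unless $\textsf{P}=\NP$. We also rule out polylogarithmic ratios for coverage objectives under Gap-ETH (Theorem~\ref{thm:cover}), and for single-point ranges unless $\NP=\textsf{ZPP}$ (Theorem~\ref{thm:point}). All these instances have two states, so an optimal \emph{public} scheme for them can be found in polynomial time~\cite[Theorem~2]{HKT}.

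In Section~\ref{sec:ext} we consider the probability of winning a vote. We obtain a logarithmic approximation for unanimity. For any quota we obtain a constant-factor approximation if the quota may be missed by a fixed fraction of the voters.

\paragraph{Related Work.}
Arieli and Babichenko~\cite{AB} introduced private persuasion with binary actions and no externalities. In that model additive objectives can be optimized exactly, and monotone submodular ones can be approximated within $1-1/e$ up to a small additive loss~\cite{BB,DX}. Dughmi and Xu~\cite{DX} and Castiglioni et al.~\cite{CCG} showed that private signaling can be much easier than public signaling. Our results show that a large part of this advantage survives peer pressure for additive objectives, but that the guarantee for submodular objectives does not.

Our sender cares only about the profile of first-order beliefs. Arieli et al.~\cite{ABST,ABS} characterize the feasible distributions of such profiles and relate the sender's problem to optimal transport. We follow their view of a scheme as a coupling of individual signals in each state. Another line of work lets receivers observe the \emph{signals} of other receivers~\cite{KTZ,Zab}, whereas FJ agents average \emph{opinions}. We are not aware of an earlier approximation guarantee for private persuasion followed by opinion averaging.

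Several of our tools are known. Signals that pool two states appear in Rayo and Segal~\cite{RS}. Our relaxation uses knapsack-cover inequalities and the round-or-cut method of Carr et al.~\cite{CFLP}; see~\cite{KY} for their use with randomized rounding. As bounds on the tail of a sum with given marginals, these inequalities are the dual bounds of Embrechts and Puccetti~\cite{EP}. The lower bound uses randomized proofs in the sense of Feige and Kilian~\cite{FK}, and related covering properties are used in~\cite{FHKS,BB}. Tests at geometrically many scales appear in the hardness of unique coverage~\cite{DFHS}, and questions of linear size are used under Gap-ETH in~\cite{MR,Man}.

\section{Model and Preliminaries}
\label{sec:model}

We use the FJ signaling games of~\cite{HKT}. A set $V$ of $n$ agents is connected by a row-stochastic influence matrix $\mathbf A$. Agent $v$ has susceptibility $\lambda_v\in[0,1]$, and $\bm\Lambda$ is the diagonal matrix of susceptibilities. We assume that $\bm\Lambda\mathbf A$ has spectral radius below $1$. For preconceptions $\mathbf s\in[0,1]^V$, the dynamics $\mathbf z\mapsto(\mathbf I-\bm\Lambda)\mathbf s+\bm\Lambda\mathbf A\mathbf z$ then converge to $\matM\mathbf s$, where
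\[
\matM=(\mathbf I-\bm\Lambda\mathbf A)^{-1}(\mathbf I-\bm\Lambda)
\]
is non-negative and row-stochastic.

A state $\theta$ is drawn from a set $\Theta$ of size $m$ with probabilities $q_\theta\ge q_{\min}>0$. In state $\theta$, agent $v$ has preconception $s_{v,\theta}\in[0,1]$. All input numbers are rational and listed explicitly.

The sender $\calS$ commits to a \emph{private scheme}, which assigns to each state a distribution over profiles $(\sigma_v)_{v\in V}$ of signals from finite sets. Agent $v$ knows the scheme, sees only $\sigma_v$, and adopts the expected preconception
\[
Y_v=\Ex[s_{v,\theta}\mid\sigma_v].
\]
The equilibrium opinions are $\mathbf z=\matM\vecY$. As usual in the FJ model, agents average the opinions of their peers and draw no Bayesian inferences from them. Public schemes are the special case in which all signals coincide.

\begin{example}
There are two equally likely states. Agents $v_1,v_2$ have susceptibility $0$ and opposite tastes: $v_j$ has preconception $1$ in state $\theta_j$ and $0$ in the other state. Agent $u$ has susceptibility $1$ and listens equally to both. The sender wants $z_u\ge2/3$.

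Every public signal gives $Y_{v_1}+Y_{v_2}=1$, and so $z_u=1/2$. Now let $\calS$ toss a fair coin. On heads she says ``yes'' to both $v_1$ and $v_2$. On tails she says ``yes'' only to the one who likes the state. An agent who hears ``yes'' has expected preconception $2/3$, so $z_u=2/3$ with probability $1/2$. \hfill$\blacksquare$
\end{example}

\paragraph{Desired Ranges.}
There is a set $D$ of $k$ ranges. Range $i$ is a closed interval that belongs to an agent $u_i$, and it is \emph{hit} if it contains $z_{u_i}$. The sender receives $g(T)$, where $T\subseteq D$ is the set of ranges that are hit and $g$ is monotone. We write $\OPT$ for the supremum of $\Ex[g(T)]$ over private schemes.

An \emph{upper range} has the form $[\tau_i,1]$ and a \emph{lower range} has the form $[0,\tau_i]$. Both are called \emph{one-sided}. The objective is \emph{additive} if $g(T)=\sum_{i\in T}w_i$ with weights $w_i>0$. The objective $f_{na}$ of~\cite{HKT} counts the agents that hit one of their ranges. It is additive once overlapping ranges of the same agent are merged.

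\paragraph{Computation.}
To \emph{compute a scheme} means to output the probabilities $\Pr[\sigma_v\mid\theta]$ and a procedure that samples a profile for a given state in expected polynomial time. Our algorithm also estimates $\OPT$ within its approximation ratio, and we state the lower bounds for this estimation problem. In the hard instances the value of a given scheme can be estimated by sampling. Hence the lower bounds also apply to computing schemes, under the randomized versions of the respective assumptions.

\paragraph{Preliminaries.}
Suppose that all ranges are upper ranges, and let $\bar s_v=\max_\theta s_{v,\theta}$. The \emph{slack} of range $i$ is $(\matM\bar{\mathbf s})_{u_i}-\tau_i$. Let $\delta_0$ be the smallest positive slack, or $1$ if there is none, and let $\kappa=\delta_0q_{\min}^2$. This number has polynomial bit length.

\begin{lemma}\label{lem:kappa}
If some scheme hits all ranges of a set $T$ of upper ranges simultaneously with positive probability, then some scheme does so with probability at least $\kappa$.
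\end{lemma}

\begin{proof}
Fix an outcome of positive probability in which all of $T$ is hit, and let $\theta$ be its state. Since $\vecY\le\bar{\mathbf s}$, all slacks in $T$ are non-negative. If $i\in T$ has slack $0$, then every $v$ with $M_{u_iv}>0$ has $Y_v=\bar s_v$ in this outcome, and hence $s_{v,\theta}=\bar s_v$.

Let $F$ be the event that the state is $\theta$ and an independent coin of bias $\delta_0q_{\min}$ shows heads. Say ``yes'' to $v$ exactly if $F$ occurs or the realized preconception of $v$ is $\bar s_v$. This signal has probability at least $q_{\min}$, so it yields $\bar s_v-Y_v\le\delta_0(\bar s_v-s_{v,\theta})$. Thus all of $T$ is hit on $F$, and $\Pr[F]\ge\kappa$.
\end{proof}

\section{One-Sided Ranges}
\label{sec:alg}

\begin{theorem}\label{thm:main}
For every additive objective with one-sided ranges, a private scheme of value at least $\OPT/(128(\lceil\log_2n\rceil+3))$ can be computed in polynomial time.
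\end{theorem}

We assume that all ranges are upper ranges until the last step of the proof.

\subsection{A Linear Relaxation}

Let $J$ be the least integer with $2^J\ge4nk/\kappa$. A \emph{pool} $e$ of agent $v$ consists of a low state $\theta_e^-$, a high state $\theta_e^+$ with $s_{v,\theta_e^+}>s_{v,\theta_e^-}$, and a ratio $\rho_e\in\{2^{-J},2^{-J+1},\dots,2^J\}$. It stands for a signal after which only these two states are possible, with odds $\rho_e:1$ for the high state. In the low state, such a signal raises the preconception of $v$ by the \emph{lift}
\[
b_e=\frac{\rho_e}{1+\rho_e}\bigl(s_{v,\theta_e^+}-s_{v,\theta_e^-}\bigr).
\]
There are polynomially many pools. Let $E^-_{v,\theta}$ and $E^+_{v,\theta}$ be the pools of $v$ whose low state and high state, respectively, is $\theta$. The \emph{deficit} of range $i$ in state $\theta$ is $d_{i,\theta}=\tau_i-\sum_vM_{u_iv}s_{v,\theta}$.

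The variable $x_e\ge0$ represents the probability of sending $e$ given its low state. The variable $y_{i,\theta}\in[0,1]$ represents the probability of hitting $i$ given $\theta$. Let $\calP$ be the polytope defined by
\begin{align}
\sum_{e\in E^-_{v,\theta}}x_e&\le1&&\text{for all }v,\theta,\label{eq:low}\\
\sum_{e\in E^+_{v,\theta}}q_{\theta_e^-}\,\rho_e\,x_e&\le q_\theta&&\text{for all }v,\theta,\label{eq:high}\\
\sum_{v\in V}\sum_{e\in E^-_{v,\theta}}x_e\min\Bigl\{1,\frac{M_{u_iv}(b_e-r_v)_+}{\Delta}\Bigr\}&\ge y_{i,\theta}&&\text{for all }i,\theta,\mathbf r.\label{eq:cover}
\end{align}
The \emph{cover constraints}~\eqref{eq:cover} range over all $\mathbf r$ with $r_v\in\{0\}\cup\{b_e:e\in E^-_{v,\theta}\}$ for which the residual deficit $\Delta=d_{i,\theta}-\sum_vM_{u_iv}r_v$ is positive.

\begin{lemma}\label{lem:relax}
For every scheme there are a vector $x$ and an event $G$, which may use additional randomness, such that $\Pr[G]\ge1-\kappa/(4k)$ and $(x,y)\in\calP$ whenever
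\[
0\le y_{i,\theta}\le\tfrac13\Pr[G\text{ and $i$ is hit}\mid\theta]\qquad\text{for all }i,\theta.
\]
\end{lemma}

\begin{proof}
Fix an agent $v$ and a signal $\sigma$ with expected preconception $Y$, and let $\mu(\theta)=\Pr[\theta,\sigma_v=\sigma]$. By the definition of $Y$,
\[
C:=\sum_\theta\mu(\theta)(Y-s_{v,\theta})_+=\sum_\theta\mu(\theta)(s_{v,\theta}-Y)_+ .
\]
Whenever $\sigma$ is sent in a state $\theta$ with $s_{v,\theta}<Y$, draw a \emph{partner} $\theta'$ with probability $\mu(\theta')(s_{v,\theta'}-Y)_+/C$, and put $\rho_v=(Y-s_{v,\theta})/(s_{v,\theta'}-Y)$. The triple $(\theta,\theta',\rho_v)$ has lift exactly $Y-s_{v,\theta}$. If $s_{v,\theta}\ge Y$, there is no partner and $\rho_v=0$.

Fix $\theta'$. The contribution of $\sigma$ to $\Ex[\rho_v\mathbf 1\{\text{partner is }\theta'\}]$ is $\mu(\theta')$ if $s_{v,\theta'}>Y$, and $0$ otherwise. Summing over $\sigma$ gives
\begin{equation}\label{eq:budget}
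\Ex\bigl[\rho_v\mathbf 1\{\text{the partner for $v$ is }\theta'\}\bigr]\le q_{\theta'}.
\end{equation}
In particular $\Ex[\rho_v]\le1$. Let $G$ be the event that $\rho_v\le2^J$ for all $v$. By Markov's inequality, $G$ fails with probability at most $n2^{-J}\le\kappa/(4k)$.

On $G$, round each positive $\rho_v$ up to the next admissible ratio, which is at most $2\rho_v+2^{-J}$. This gives a random pool $e_v$. Let $B_v$ be its lift, and let $B_v=0$ if $v$ has no partner. Then $B_v\ge Y_v-s_{v,\theta}$ on $G$. For each pool $e$ of $v$ put
\[
x_e=\tfrac13\Pr[G\text{ and }e_v=e\mid\theta_e^-].
\]
Constraint~\eqref{eq:low} is immediate. By~\eqref{eq:budget}, the left side of~\eqref{eq:high} is at most $(2q_\theta+2^{-J})/3\le q_\theta$.

Finally, suppose that $G$ occurs and $i$ is hit in state $\theta$. Then $\sum_vM_{u_iv}B_v\ge d_{i,\theta}$, and so $\sum_vM_{u_iv}(B_v-r_v)_+\ge\Delta$. It follows that $\sum_v\min\{1,M_{u_iv}(B_v-r_v)_+/\Delta\}\ge1$. Multiplying by the indicator of $G$ and taking expectations given $\theta$ proves~\eqref{eq:cover}.
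\end{proof}

\subsection{From the Relaxation to a Scheme}

Let $x\ge0$ satisfy~\eqref{eq:low} and~\eqref{eq:high}, and let $\alpha\in(0,1)$. In our schemes each agent is told either the true state or one of its pools. In state $\theta$, the sender secretly chooses one of two modes.
\begin{itemize}
\item \emph{Backing}, with probability $1-\alpha$. Each agent $v$ independently receives $e\in E^+_{v,\theta}$ with probability $q_{\theta_e^-}\rho_ex_e/q_\theta$, and otherwise is told $\theta$. This is well defined by~\eqref{eq:high}.
\item \emph{Campaign}, with probability $\alpha$. Each agent $v$ receives a pool from $E^-_{v,\theta}$ or is told $\theta$, according to a joint distribution specified later.
\end{itemize}
We count only the value obtained in campaigns. The purpose of backing is to make their signals credible.

\begin{lemma}\label{lem:credible}
Suppose that $\Pr[\text{campaign and $e$ is sent}\mid\theta_e^-]\le(1-\alpha)x_e$ for every pool $e$. Then an agent $v$ who receives $e$ has $Y_v\ge s_{v,\theta_e^-}+b_e$.
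\end{lemma}

\begin{proof}
The signal $e$ is sent only in its two states. Its joint probability with $\theta_e^+$ is $(1-\alpha)q_{\theta_e^-}\rho_ex_e$. Its joint probability with $\theta_e^-$ is at most $(1-\alpha)q_{\theta_e^-}x_e$. Hence the odds for the high state are at least $\rho_e$.
\end{proof}

Sort $E^-_{v,\theta}$ by non-increasing lift, and assign to its pools consecutive left-open intervals of lengths $x_e$, starting at $0$. To \emph{send rank $t\in(0,1]$} to $v$ means to send the pool whose interval contains $t$, or the true state if there is no such pool. Let $\beta_{v,\theta}(t)$ be the corresponding lift, or $0$ for the true state. This function is non-increasing.

For $p\in(0,1]$, call $(x,y)$ \emph{$p$-valid for $(i,\theta)$} if the vector $r_v=\beta_{v,\theta}(p)$ has $\Delta\le0$ or satisfies~\eqref{eq:cover}. This single constraint is all that our analysis needs.

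\begin{lemma}\label{lem:tail}
Let $(x,y)$ be $p$-valid for $(i,\theta)$, and let the ranks $t_v$ be independent and uniform in $(0,p]$. Then
\[
\Pr\Bigl[\sum_vM_{u_iv}\beta_{v,\theta}(t_v)<d_{i,\theta}\Bigr]\le\exp\Bigl(1-\frac{3y_{i,\theta}}{5p}\Bigr).
\]
\end{lemma}

\begin{proof}
We always have $\beta_{v,\theta}(t_v)\ge r_v$, so the probability is $0$ if $\Delta\le0$. Otherwise let
\[
X_v=\min\{1,M_{u_iv}(\beta_{v,\theta}(t_v)-r_v)/\Delta\}\in[0,1].
\]
The interval of every pool with $b_e>r_v$ lies in $(0,p]$. Hence $\sum_v\Ex[X_v]$ equals $1/p$ times the left side of~\eqref{eq:cover}, and so it is at least $y_{i,\theta}/p$. The event in question implies $\sum_vX_v<1$. By convexity, $\Ex[\exp(-X_v)]\le1-\frac35\Ex[X_v]\le\exp(-\frac35\Ex[X_v])$. The claim follows from independence and Markov's inequality for $\exp(-\sum_vX_v)$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\calP'$ arise from $\calP$ by adding polynomially many variables in $[0,1]$ and explicit linear constraints. Let $p_{i,\theta}\in[0,1]$ be polynomial-time computable functions of a point. In polynomial time we can either certify that $\calP'$ is empty, or find a point that satisfies all constraints other than~\eqref{eq:cover} and is $p_{i,\theta}$-valid for each $(i,\theta)$ with $p_{i,\theta}>0$.
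\end{lemma}

\begin{proof}
All constraints have polynomial bit length. Run the ellipsoid method for non-emptiness~\cite{GLS}. At each query point, check the explicit constraints and then the at most $km$ cover constraints in the statement. If all of them hold, stop and return the point. Otherwise a violated one separates the point from $\calP'$. A run that is never stopped has received only correct separating hyperplanes, so it certifies emptiness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Solving the relaxation.}
Let $\nu^*$ be the maximum of $\sum_{i,\theta}w_iq_\theta y_{i,\theta}$ over $\calP$. By Lemma~\ref{lem:kappa}, every range that can be hit has $w_i\le\OPT/\kappa$. Discarding the complement of $G$ in Lemma~\ref{lem:relax} therefore costs a scheme at most $\OPT/4$. Hence $\nu^*\ge\frac13\cdot\frac34\OPT=\OPT/4$.

Let $p_{i,\theta}$ be the largest integer power of $2$ that is at most $y_{i,\theta}/4$, or $0$ if $y_{i,\theta}=0$. Apply Lemma~\ref{lem:cut} with the additional constraint $\sum_{i,\theta}w_iq_\theta y_{i,\theta}\ge\nu$. Start with $\nu=\sum_iw_i$ and halve $\nu$ until a point is returned. If $\nu$ drops below $\kappa\min_iw_i/8$ first, then $\OPT=0$ and any scheme will do. Otherwise we obtain a point $(x,y)$ for some $\nu\ge\nu^*/2\ge\OPT/8$.

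\emph{The campaign.}
Let $L=\lceil\log_2n\rceil+2$ and $\alpha=1/(L+1)$. Draw one common \emph{level} $p$ with $\Pr[p=2^{-j}]=2^{-j}$ for $j=1,2,\dots$, and independent uniform numbers $\xi_v\in(0,1]$. Send rank $p\,\xi_v$ to agent $v$ if $\xi_v>2^{-L}$, and tell $v$ the true state otherwise.

In a campaign, the rank sent to $v$ has density
\begin{equation}\label{eq:density}
\sum_{j\ge1}2^{-j}\cdot2^j\cdot\mathbf 1\{2^{-j-L}<t\le2^{-j}\}\le L
\end{equation}
at every $t$. Given its low state, a pool $e$ is therefore sent with probability at most $\alpha Lx_e=(1-\alpha)x_e$, and Lemma~\ref{lem:credible} applies. The density~\eqref{eq:density} is a step function with $O(L)$ steps, so all signal probabilities are rational and easy to compute. Given the level, the signals are independent with rational probabilities. Hence sampling takes expected polynomial time.

\emph{The value.}
Fix $(i,\theta)$ with $y_{i,\theta}>0$, and write $p^*=p_{i,\theta}$. By Lemma~\ref{lem:tail}, the inequality
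\[
\sum_vM_{u_iv}\beta_{v,\theta}(p^*\xi_v)\ge d_{i,\theta}
\]
fails with probability at most $\exp(-7/5)<1/4$. The probability that some $\xi_v$ is at most $2^{-L}$ is at most $1/4$. Independently of the $\xi_v$, we have $p\le p^*$ with probability $2p^*>y_{i,\theta}/4$.

Suppose that the inequality holds, all $\xi_v$ exceed $2^{-L}$, and $p\le p^*$. Then a campaign hits $i$, by Lemma~\ref{lem:credible} and the monotonicity of $\beta_{v,\theta}$. Consequently
\[
\Pr[i\text{ is hit}\mid\theta]\ge\alpha\cdot\frac12\cdot\frac{y_{i,\theta}}4=\frac{y_{i,\theta}}{8(L+1)}\qquad\text{for all }i,\theta.
\]
The scheme has value at least $\nu/(8(L+1))\ge\OPT/(64(L+1))$. In particular, $\nu/(8(L+1))$ estimates $\OPT$ within this ratio.

\emph{Lower ranges.}
Since $\matM$ is row-stochastic, replacing every $s_{v,\theta}$ by $1-s_{v,\theta}$ turns lower ranges into upper ranges. We solve the problem separately for the two kinds of ranges and keep the scheme with the larger $\nu$. This loses at most a factor of $2$.
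\end{proof}

\section{Hardness of Approximation}
\label{sec:hard}

We reduce from the following gap problem, for suitable constants $B$ and $\varepsilon_0>0$. A formula has $N$ clauses of three distinct variables each, and every variable occurs in at most $B$ clauses. It is either satisfiable or \emph{far from satisfiable}, meaning that every assignment violates at least $\varepsilon_0N$ clauses. Distinguishing the two cases is \NP-hard~\cite{Feige}. Gap-ETH~\cite{Dinur,MR} implies that it cannot be done in time $O(2^{\delta N})$ for some $\delta>0$, because the reduction to bounded occurrence~\cite{PY} has linear size.

\begin{theorem}\label{thm:hard}
Consider the objective $f_{na}$ in games with two states in which every agent has the single range $[1/2,1]$. No polynomial-time algorithm approximates $\OPT$ within
\begin{enumerate}
\item[(a)] any constant, unless $\textsf{P}=\NP$;
\item[(b)] $(\log n)^{1-\varepsilon}$ for a constant $\varepsilon\in(0,1)$, unless $\NP$ has quasi-polynomial-time algorithms;
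\item[(c)] $o(\log n)$, unless Gap-ETH fails.
\end{enumerate}
\end{theorem}

\subsection{A Randomized Proof System}

A signal is credible only if it is rarely sent in the bad state. The sender therefore cannot use one satisfying assignment over and over. We first encode the formula so that one satisfying assignment yields a random proof whose local views are uniform.

We work over $\FF_5$, where a negated variable $x$ has value $1-x$. Each clause gives ten conditions of the form $\psi\ne0$, with $\psi$ a non-constant affine function of its three variables. One function is the sum of the three literals. The other nine are $x-2$, $x-3$ and $x-4$ for each variable $x$. All ten conditions hold exactly if the three values are Boolean and satisfy the clause.

A \emph{proof} assigns elements of $\FF_5$ to the following \emph{cells}: two shares $x',x''$ for each variable $x$, and six cells $r,\eta',\eta'',\zeta_1,\zeta_2,\zeta_3$ for each condition of each clause. Let $\mathbf x',\mathbf x''$ be the shares of the three variables of the clause. Each condition has three \emph{tests}:
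\begin{align*}
&r\ne0\ \text{ and }\ \eta'=r\,\psi(\mathbf x'),\\
&r\ne0\ \text{ and }\ \eta''=r\,(\psi(\mathbf x'')-\psi(\mathbf 0)),\\
&\eta'+\eta''\ne0\ \text{ and }\ \zeta_1+\zeta_2+\zeta_3=0.
\end{align*}
Every test reads five cells and accepts exactly $R=500$ assignments to them. The cells $\zeta_j$ serve only to equalize these numbers. If all three tests accept, then $\psi(\mathbf x'+\mathbf x'')\ne0$.

Let $\calU$ consist of all sets of $\ell$ tests that come from $\ell$ pairwise variable-disjoint clauses. For $U\in\calU$, let $A_U$ be the set of the $R^\ell$ assignments to the cells of $U$ that pass all its tests. A random \emph{question pair} $(U,W)$ consists of a uniform $U\in\calU$ and a set $W$ that contains one uniformly and independently chosen cell from each test of $U$. Expectations over $U$ and $W$ refer to this distribution.

\begin{lemma}\label{lem:game}
There are constants $\gamma<1$ and $\varepsilon_1>0$ such that the following holds for $1\le\ell\le\varepsilon_1N$.
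\begin{enumerate}
\item[(a)] If the formula is satisfiable, there is a random proof whose restriction to each $U\in\calU$ is uniform in $A_U$.
\item[(b)] If it is far from satisfiable, then $\Pr[a_U|_W=b_W]\le\gamma^\ell$ for all choices of answers $a_U\in A_U$ and $b_W\in\FF_5^W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a satisfying assignment. Choose each $x'$ uniformly and put $x''=x-x'$. For each condition, choose $r\ne0$ uniformly, choose the $\zeta_j$ uniformly with sum $0$, and define $\eta',\eta''$ by the first two tests. The views of these two tests are clearly uniform. For the third test, $\eta'+\eta''=r\psi(\mathbf x)$ is a uniform non-zero element determined by $r$, and $\eta'$ is uniform given $r$ because $\psi$ is non-constant. Variable-disjoint clauses use independent random choices.

(b) Given any proof, decode $x=x'+x''$, and replace non-Boolean values by $0$. For every violated clause, one of its $30$ tests rejects. Consider the two-prover game that asks for an accepting assignment to a random test and for the value of one of its cells, and compares the answers. It has value at most $1-\varepsilon_0/150$ and constant answer size. By the parallel repetition theorem~\cite{Raz}, its $\ell$-fold repetition has value at most $\gamma^{2\ell}$ for a constant $\gamma\in(0,1)$.

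The clauses of $\ell$ independent random tests are pairwise variable-disjoint with probability at least $(1-3B\ell/N)^\ell$. This is at least $\gamma^\ell$ for $\varepsilon_1=(1-\gamma)/(3B)$. Conditioned on this event, the unordered questions are distributed as $(U,W)$. Answers to unordered questions define a strategy in the repeated game, so they agree with probability at most $\gamma^{2\ell}/\gamma^\ell$.
\end{proof}

By averaging, part (b) also holds for independently randomized answers. We need a version for lists.

\begin{lemma}\label{lem:list}
There is a constant $c\in(0,1]$ with the following property. Let the formula be far from satisfiable, let $\ell\le\varepsilon_1N$, and let $L=\lfloor c\ell\rfloor\ge1$. For each $W$, let $H_W\subseteq\FF_5^W$ have size at most $2^{L+1}$. Define
\[
\agr(U,a)=\Pr\bigl[a|_W\in H_W\mid U\bigr],\qquad A'_U=\{a\in A_U:\agr(U,a)\ge1/L\}.
\]
Then $\Ex_U|A'_U|\le1/L$.
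\end{lemma}

\begin{proof}
Answer $U$ with any element of $A'_U$, and $W$ with a uniform element of $H_W$. If one of these sets is empty, answer arbitrarily. Lemma~\ref{lem:game}(b) gives
\[
\Pr[A'_U\ne\emptyset]\le L2^{L+1}\gamma^\ell .
\]

Fix a constant $K\ge1$ with $1+R(4/5)^K\le\gamma^{-1/2}$, and fix $U$ with $A'_U\ne\emptyset$. Draw $a,a'$ independently and uniformly from $A'_U$, and let $d$ be the number of tests on which they differ. Given $W$, Cauchy--Schwarz shows that $a|_W=a'|_W$ with probability at least $\Pr[a|_W\in H_W\mid W]^2/2^{L+1}$. Averaging over $W$ given $U$ yields
\[
\frac1{L^22^{L+1}}\le\Pr\bigl[a|_W=a'|_W\bigr]\le\Ex\bigl[(4/5)^d\bigr]\le\Ex\bigl[(4/5)^{Kd}\bigr]^{1/K}\le\Bigl(\frac{(1+R(4/5)^K)^\ell}{|A'_U|}\Bigr)^{1/K}.
\]
In the last step we extended the sum over $a'$ to all of $A_U$. Thus $|A'_U|\le(L^22^{L+1})^K\gamma^{-\ell/2}$. Together with the first bound,
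\[
L\cdot\Ex_U|A'_U|\le(L^22^{L+1})^{K+1}\gamma^{\ell/2}\le2^{4L(K+1)}\gamma^{\ell/2},
\]
which is at most $1$ if $c$ is small enough.
\end{proof}

\subsection{Counting Voters}

We arrange the voters in binary trees of depth $L$. A correct proof convinces a whole root-to-leaf path in each tree. Without such a proof, the influence of the sender is spread over many paths and convinces only $O(1)$ voters per tree in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Construction.}
Let $\ell$ and $L$ be as in Lemma~\ref{lem:list}. There is a good state of probability $q=1/(R^\ell+1)$ and a bad state. For each $U\in\calU$ and $a\in A_U$ there is a \emph{leader} $(U,a)$, with susceptibility $0$ and preconception $1$ in the good state and $0$ in the bad state. One further agent, the \emph{anchor}, has susceptibility $0$ and preconception $0$ in both states.

For each $W$, identify $\FF_5^W$ with a subset of the field of order $8^\ell$. The $64^\ell$ affine maps of this field, truncated to $L$ bits, form a pairwise independent family of hash functions $h:\FF_5^W\to\{0,1\}^L$. Create a \emph{tree} for every question pair $(U_0,W)$ and every $h$. There are $Q=|\calU|\,5^\ell64^\ell$ trees. The index $U_0$ only ensures that a uniformly chosen tree has the right distribution of $W$.

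A tree has one \emph{follower} for every binary string $\omega$ of length between $1$ and $L$. The \emph{bucket} of this follower is the set of all $b\in\FF_5^W$ such that $h(b)$ starts with $\omega$. The follower has susceptibility $1/2$ and preconception $1-R^{-\ell}/2$ in both states. It gives weight $R^{-\ell}\Pr[U\mid W]$ to each leader $(U,a)$ with $\Pr[U\mid W]>0$ and $a|_W$ in its bucket. These weights sum to at most $1$, and the rest goes to the anchor.

For a realization $\vecY$ of the expected preconceptions, define the \emph{mass}
\[
\mu_W(b)=2\sum_U\Pr[U\mid W]\sum_{a\in A_U:\,a|_W=b}Y_{U,a}.
\]
A follower whose bucket has total mass $X$ has opinion $\frac12+\frac14R^{-\ell}(X-1)$. Hence it hits its range exactly if $X\ge1$.

\emph{Satisfiable formulas.}
In the good state, say ``yes'' to all leaders. In the bad state, draw the random proof of Lemma~\ref{lem:game}(a), and say ``yes'' to $(U,a)$ exactly if $a$ is its restriction to $U$. Since $(1-q)R^{-\ell}=q$, a leader has $Y=1/2$ after ``yes'' and $Y=0$ otherwise. In the bad state, $\mu_W$ is the indicator function of the restriction of the proof to $W$. So exactly $L$ followers in each tree hit their range, and $\OPT\ge LQ/2$.

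\emph{Formulas that are far from satisfiable.}
Fix any scheme and any realization $\vecY$. Let
\[
t_W=\sum_b\mu_W(b),\qquad t=\Ex_W[t_W]=2\,\Ex_U\sum_{a\in A_U}Y_{U,a}.
\]
Put $H_W=\{b:\mu_W(b)>1/2\}$ if $t_W\le2^L$, and $H_W=\emptyset$ otherwise. Then $|H_W|\le2^{L+1}$. We claim that, on average over $h$, the number of followers that hit their range in a tree for $W$ is at most
\begin{equation}\label{eq:tree}
6t_W+L|H_W| .
\end{equation}
If $t_W>2^L$, this holds because a tree has fewer than $2^{L+1}$ followers. Otherwise, at most $L|H_W|$ buckets meet $H_W$. In any other bucket all masses are at most $1/2$. If such a bucket has mass $X\ge1$, then the sum of $\mu_W(b)\mu_W(b')$ over its ordered pairs $b\ne b'$ is at least $X^2-X/2\ge1/2$. For a fixed string of length $j$, this sum has expectation at most $t_W^24^{-j}$ by pairwise independence. By Markov's inequality, the expected number of these followers is at most
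\[
\sum_{j\ge1}\min\{2^j,\,2t_W^22^{-j}\}\le2t_W+4t_W,
\]
where we split the sum at $2^j=t_W$. This proves~\eqref{eq:tree}.

Next, $Y_{U,a}\le1$ and Lemma~\ref{lem:list} give
\[
\frac12\Ex_W|H_W|\le\Ex_W\sum_{b\in H_W}\mu_W(b)=2\,\Ex_U\sum_aY_{U,a}\,\agr(U,a)\le\frac tL+2\,\Ex_U|A'_U|\le\frac{t+2}L .
\]
Hence at most $(8t+4)Q$ followers hit their range. Every scheme has $\Ex[Y_{U,a}]=q$, so $\Ex[t]=2R^\ell q\le2$. Each leader hits its range with probability at most $2q$, which contributes at most $2|\calU|\le Q$ in total. The anchor contributes nothing. Thus $\OPT\le21Q$.

\emph{Parameters.}
The gap is $L/42=\Omega(\ell)$. Since $|\calU|\le\binom{30N}{\ell}$, we have $R^\ell\le n\le(CN/\ell)^\ell$ for a constant $C$, and the construction takes time polynomial in this upper bound.

For (a), let $\ell$ be a large constant. For (b), let $\ell=\lceil(\log N)^{1/\varepsilon}\rceil$. The instance has quasi-polynomial size and $\log n=O(\ell^{1+\varepsilon})$, so $(\log n)^{1-\varepsilon}=o(\ell)$. For (c), let $\ell=\lfloor\delta N\rfloor$ for a small constant $\delta>0$. Then $\log n=\Theta(\ell)$ for fixed $\delta$, so an $o(\log n)$-approximation distinguishes the two cases for large $N$. Its running time is $2^{O(\delta\log(C/\delta)N)}$, with an implied constant independent of $\delta$. For small $\delta$ this contradicts Gap-ETH.
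\end{proof}

\subsection{General Case}

Theorem~\ref{thm:main} assumes that the objective is additive and that the ranges are one-sided. We now drop each assumption in turn. Recall that a weighted coverage function assigns a subset of a weighted ground set to each range, and measures the weight of the union. Such functions are monotone and submodular.

\begin{theorem}\label{thm:cover}
For weighted coverage objectives with upper ranges and two states, no polynomial-time algorithm approximates $\OPT$ within $n^{o(1)}$, unless Gap-ETH fails.
\end{theorem}

\begin{proof}
Use the same leaders as before, with $q=3/(R^\ell+3)$. For each ordered pair of leaders, add a follower with susceptibility $1$ and range $[3/4,1]$ that listens equally to both. Draw $W$, and then draw $U,U'$ independently given $W$. A set $T$ of followers \emph{covers} the triple $(W,U,U')$ if it contains some pair $((U,a),(U',a'))$ with $a|_W=a'|_W$. Let $g(T)$ be the probability that the triple is covered.

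If the formula is satisfiable, the previous scheme gives $Y=3/4$ after ``yes''. It always covers all triples, so $\OPT=1$.

Now let the formula be far from satisfiable, and let $I_U=\{a:Y_{U,a}\ge1/2\}$. Under every scheme, $\Ex|I_U|\le2qR^\ell\le6$. A follower can hit its range only if $a\in I_U$ and $a'\in I_{U'}$. Fix $\vecY$ and $K=\gamma^{-\ell/3}$. Answer $U$ with a uniform element of $I_U$. Answer $W$ by drawing $U'$ given $W$ and restricting a fresh uniform element of $I_{U'}$ to $W$. By Lemma~\ref{lem:game}(b), the covered triples with $|I_U|,|I_{U'}|\le K$ have probability at most $K^2\gamma^\ell$. By Markov's inequality, $\OPT\le K^2\gamma^\ell+12/K=13\gamma^{\ell/3}$.

The instance has size $(CN/\ell)^{O(\ell)}$. For $\ell=\lfloor\delta N\rfloor$ with fixed $\delta$, the gap is $n^{\Omega(1)}$, and we conclude as in Theorem~\ref{thm:hard}(c).
\end{proof}

Single-point ranges are linear equations in $\vecY$, so the next problem is related to maximum feasible subsystem~\cite{AK}.

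\begin{theorem}\label{thm:point}
For $f_{na}$ with single-point ranges and two states, no polynomial-time algorithm approximates $\OPT$ within $n^{1-\varepsilon}$ for a constant $\varepsilon\in(0,1)$, unless $\NP=\textsf{ZPP}$.
\end{theorem}

\begin{proof}
Fix an integer $\ell>2/\varepsilon$. For a graph with $N$ vertices and independence number $\alpha$, it is \NP-hard to distinguish $\alpha\ge N^{1-1/\ell}$ from $\alpha\le N^{1/\ell}$~\cite{Zuc}. Take two equally likely states and one leader per vertex, with preconceptions $0$ and $1$ as before.

For each $\ell$-tuple $\mathbf v$ of pairwise non-adjacent vertices, with repetitions allowed, prescribe the value $y^*_w=1/2$ for its members and $y^*_w=0$ for their neighbors. Let $F_{\mathbf v}\subseteq\RR^N$ be the affine subspace given by these values. Add a follower with susceptibility $1$ that listens to the prescribed leaders, with weights proportional to independent uniform integers $c_w\in\{1,\dots,K\}$. Here $K=2(N+1)N^{\ell(N+1)}$, which has polynomial bit length. Its range is the point $\sum_wc_wy^*_w/\sum_wc_w$, and the leaders have no ranges. The follower hits its range exactly on the hyperplane $\sum_wc_w(Y_w-y^*_w)=0$, which contains $F_{\mathbf v}$.

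Tell the leaders in a maximum independent set nothing, and reveal the state to all others. In the bad state at least $\alpha^\ell$ ranges are hit, so $\OPT\ge\alpha^\ell/2$ for all choices of weights.

Call a hit \emph{accidental} if $\vecY\notin F_{\mathbf v}$. The vertices $v$ with $Y_v=1/2$ whose neighbors all have value $0$ form an independent set, so at most $\alpha^\ell$ hits are not accidental. We claim that, with probability at least $1/2$, no $\vecY$ has more than $N$ accidental hits.

Fix a sequence of $N+1$ distinct tuples $\mathbf v_j$, and let $I_j$ be the intersection of the first $j$ hyperplanes, with $I_0=\RR^N$. Call step $j$ \emph{bad} if $I_{j-1}\not\subseteq F_{\mathbf v_j}$ and $I_j=I_{j-1}$. Given the earlier weights, a fixed point of $I_{j-1}\setminus F_{\mathbf v_j}$ lies on hyperplane $j$ with probability at most $1/K$. So each step is bad with probability at most $1/K$. If one $\vecY$ hits all $N+1$ ranges accidentally, then some step is bad, because all $I_j$ contain $\vecY$ and the dimension can drop only $N$ times. A union bound over sequences and steps proves the claim.

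The two cases thus give $\OPT\ge N^{\ell-1}/2$ always, and $\OPT\le2N$ with probability at least $1/2$. Since $n\le2N^\ell$, the gap exceeds $n^{1-\varepsilon}$ for large $N$. An approximation algorithm would imply $\NP\subseteq\textsf{coRP}$, and hence $\NP=\textsf{ZPP}$.
\end{proof}

\section{Extensions}
\label{sec:ext}

In an election, the sender cares about the probability of reaching a quota. Although this objective is not additive, the same relaxation applies.

\begin{theorem}\label{thm:vote}
Let all $k$ ranges be upper ranges, and let $\OPT$ be the supremum of the probability of hitting at least $k_0$ of them.
\begin{enumerate}
\item[(a)] For $k_0=k$, a private scheme that hits all ranges with probability $\Omega(\OPT/\log(2k))$ can be computed in polynomial time.
\item[(b)] For every $k_0$ and rational $\varepsilon\in(0,1)$, a private scheme that hits at least $k_0-\varepsilon k$ ranges with probability $\Omega(\varepsilon\,\OPT/\log(2/\varepsilon))$ can be computed in polynomial time.
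\end{enumerate}
\end{theorem}

\begin{proof}
Add variables $\pi_\theta\in[0,1]$ to $\calP$, with constraints $y_{i,\theta}\le\pi_\theta$ and $\sum_iy_{i,\theta}\ge k_0\pi_\theta$. Given a scheme, let $F$ be the event that the quota is reached and the event $G$ of Lemma~\ref{lem:relax} occurs. Then $\pi_\theta=\frac13\Pr[F\mid\theta]$ and $y_{i,\theta}=\frac13\Pr[F\text{ and $i$ is hit}\mid\theta]$ are feasible. If $\OPT>0$, then $\OPT\ge\kappa$ by Lemma~\ref{lem:kappa}. So the maximum of $\sum_\theta q_\theta\pi_\theta$ is at least $\OPT/4$.

We use a single level $p_\theta\le1$ for each state, defined below as a multiple of $\pi_\theta$. Lemma~\ref{lem:cut} and repeated halving give a point with $\sum_\theta q_\theta\pi_\theta\ge\OPT/8$ that is $p_\theta$-valid for all $(i,\theta)$ with $\pi_\theta>0$. Let $\alpha=1/2$. With probability $p_\theta$ a campaign is \emph{active} and sends independent uniform ranks from $(0,p_\theta]$. Otherwise it reveals the state to everyone. Given its low state, a pool $e$ is sent with probability at most $x_e/2$, so Lemma~\ref{lem:credible} applies. We show that an active campaign succeeds with probability at least $1/2$. The overall success probability is then at least $\frac14\sum_\theta q_\theta p_\theta$, which gives both bounds.

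For (a), let $p_\theta=\pi_\theta/K$ with $K=\lceil\frac53(1+\ln(2k))\rceil$. The constraints force $y_{i,\theta}=\pi_\theta$. By Lemma~\ref{lem:tail}, each range is missed with probability at most $1/(2k)$, and we take a union bound.

For (b), let $p_\theta=\varepsilon\pi_\theta/(2K)$ with $K=\lceil\frac53(1+\ln(4/\varepsilon))\rceil$. At least $k_0-\varepsilon k/2$ ranges have $y_{i,\theta}\ge\varepsilon\pi_\theta/2$. By Lemma~\ref{lem:tail}, each of them is missed with probability at most $\varepsilon/4$. By Markov's inequality, more than $\varepsilon k/2$ of them are missed with probability at most $1/2$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:vote} use the dynamics only through a known rational, non-negative and row-stochastic matrix $\matM$. They therefore also hold when opinions are evaluated after polynomially many rounds, and in the French--DeGroot model~\cite{DeGroot} whenever it converges. In particular, if the French--DeGroot dynamics reach a consensus, then Theorem~\ref{thm:vote}(a) with $k=1$ gives a constant-factor approximation for the probability that the consensus reaches a given threshold.

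\end{document}
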